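# Distillation bounds from a single random network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Ji, Telgarsky and Wang showed that a complicated predictor generalizes whenever a low-norm computation graph imitates it on augmented data. This paper gives a short proof of their theorem. The graph is replaced by one random network, and one exponential moment inequality compares this network's losses on the training and augmented samples. The proof needs no covering numbers, chaining, vector contraction, or union bound over norm parameters. It also improves the dependence on the number of classes.

## 1 Overview and main results

Norm-based generalization bounds are usually enormous on trained networks, and they shrink sharply after distillation. Hsu, Ji, Telgarsky and Wang (2021), henceforth HJTW, proved that the smaller bound also controls the network one started with, provided the two networks agree on enough augmented data. Their main theorem is the computation graph bound in their Section 1.2.

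The only proof we know is the original one. It covers the graphs layer by layer, evaluates Dudley's entropy integral, and takes a union bound over a grid with three parameters per layer. It also imports the $\ell_\infty$ contraction theorem of Foster and Rakhlin (2019) and a uniform kernel density estimate of Jiang (2017).

The proof here replaces those steps with three observations.

- **The two predictors can be treated separately.** After reweighting and labeling the augmented points, purely within the analysis, uniform convergence is needed only for the original predictor.
- **One prior serves all graphs.** Every graph has a random approximation that is accurate at every input and close in relative entropy to a fixed distribution.
- **One accuracy level suffices.** Up to a small multiplicative factor, perturbing the outputs changes the softmax loss by the *square* of the perturbation. This gives the rate $1/\sqrt n$ without chaining.

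The argument is outlined in Section 2 and proved in Appendices A–C.

### 1.1 The bound for computation graphs

Let $((x_i,y_i))_{i=1}^n$ be iid from a distribution $\mu$ on $\mathbb R^d\times[k]$ with input marginal $\mu_{\mathcal X}$. Given this sample, let $(z_i)_{i=1}^m$ be iid from an augmentation distribution $\nu_n$, which may depend on the sample. Fix a temperature $\gamma>0$, and let $\phi_\gamma(v)\propto\exp(v/\gamma)$ be the softmax. For predictors $f,g:\mathbb R^d\to\mathbb R^k$, write

$$
\ell_f(x,y):=1-\phi_\gamma(f(x))_y,\qquad
\Phi_{\gamma,m}(f,g):=\frac1m\sum_{i=1}^m\|\phi_\gamma(f(z_i))-\phi_\gamma(g(z_i))\|_1 .
$$

The density ratio and the confidence term are

$$
B:=\Big\|\frac{d\mu_{\mathcal X}}{d\nu_n}\Big\|_\infty\ge1,\qquad
\Delta:=\sqrt{\frac{\ln(1/\delta)}{2n}}\Big(1+B\sqrt{\frac nm}\Big).
$$

A *computation graph* maps $X_0:=x$ to $g(x):=X_L$ through

$$
X_i:=\sigma_i(T_i(X_{i-1})),\qquad
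T_i(A):=\begin{bmatrix}W_i\,\Pi_{b_i}(D_iA)\\ F_iA\end{bmatrix}.
$$

The architecture fixes the matrices $D_i,F_i$, the shapes of the weights $W_i$, and the multivariate gates $\sigma_i$, which have Lipschitz constants $\rho_i>0$. The map $\Pi_b$ projects onto the Frobenius ball of radius $b$. The $X_i$ may be matrices, as they are in convolutional layers.

The graph belongs to $\mathcal G(\vec\rho,\vec b,\vec r,\vec s)$ if the Euclidean norms of the rows of $W_i$ sum to at most $r_i$ and $T_i$ is $s_i$-Lipschitz. (HJTW call $s_i$ an operator norm and use it in this sense.) With $h$ the largest number of rows of any $W_i$, put

$$
a_i:=r_ib_i\rho_i\prod_{l>i}s_l\rho_l,\qquad
R:=\Big(\sum_i a_i^{2/3}\Big)^{3/2},\qquad
\Lambda:=\ln\big(4hL\max_i r_ib_i\big).
$$

**Theorem 1.1.** *Fix $\gamma>0$, a class $\mathcal F$ of predictors, and an architecture. With probability at least $1-2\delta$, all $f\in\mathcal F$, all $(\vec b,\vec r,\vec s)\ge1$, and all $g\in\mathcal G(\vec\rho,\vec b,\vec r,\vec s)$ satisfy*

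$$
\begin{aligned}
\Pr[\arg\max_{y'}f(x)_{y'}\ne y]\le{}& B\,\Phi_{\gamma,m}(f,g)+\frac4n\sum_{i=1}^n\ell_g(x_i,y_i)
+\frac{4(k+1)B}{\gamma}\operatorname{Rad}_m(\mathcal F)\\
&+10\Delta+\frac{CR}{\gamma}\sqrt{\Lambda\Big(\frac1n+\frac Bm\Big)},
\end{aligned}
$$

*where $C$ is a universal constant.*

The theorem of HJTW bounds the same probability by the infimum, over the same parameters and graphs, of

$$
2\Big[B\Phi_{\gamma,m}(f,g)+\frac2n\sum_i\ell_g(x_i,y_i)
+\widetilde O\Big(\frac{k^{3/2}B}{\gamma}\operatorname{Rad}_m(\mathcal F)\Big)+6\Delta
+\widetilde O\Big(\frac{\sqrt k\,R}{\gamma\sqrt n}\Big(1+kB\sqrt{\frac nm}\Big)\Big)\Big].
$$

Theorem 1.1 implies this term by term. The factor $k^{3/2}$ becomes $k+1$, and the last term no longer has a power of $k$. The only logarithmic factor is $\sqrt\Lambda$. If $\rho_i\ge1$, as the proof in HJTW assumes, then $r_ib_i\le R$, so $\Lambda\le\ln(4hL\gamma\sqrt n)$ in the nontrivial range $R\le\gamma\sqrt n$.

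The last display in the proof of HJTW has smaller constants than their statement: $2/n$ for the training loss, and $6\Delta$. Appendix D recovers these too, by a short chaining argument that the theorem itself does not need.

### 1.2 The density ratio

The theorem of HJTW ends with the following estimate of $B$, which we also prove directly.

**Lemma 1.2.** *Suppose $\mu_{\mathcal X}$ has a density $p$ supported on $[0,1]^d$, with $|p(x)-p(x')|\le C_\alpha\|x-x'\|^\alpha$ on $\mathbb R^d$ for some $\alpha\in[0,1]$. Put $\sigma:=n^{-1/(2\alpha+d)}$ and*

$$
\nu_n:=\frac12\,\mathrm{Uniform}([0,1]^d)+\frac1{2n}\sum_{i=1}^n\mathcal N(x_i,\sigma^2I).
$$

*With probability at least $1-1/n$, we have $B\le4+O\big(\sqrt{\ln n}\,/\,n^{\alpha/(2\alpha+d)}\big)$, where the implied constant depends only on $\alpha,C_\alpha,d$.*

### 1.3 Additional notation and conventions

Unmarked norms are Euclidean or Frobenius, and measurability is assumed throughout. On points $\omega_1,\dots,\omega_n$, with independent uniform signs $\epsilon_i$, let
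$$\operatorname{Rad}(\mathcal H):=\mathbb E_\epsilon\sup_{H\in\mathcal H}\frac1n\sum_i\epsilon_iH(\omega_i).$$
As in HJTW, $\operatorname{Rad}_m(\mathcal F)$ is the largest Rademacher complexity of $\{(z,y)\mapsto f(z)_y:f\in\mathcal F\}$ over all labelings of $(z_i)_{i=1}^m$.

HJTW write their graphs on batches, with radii scaled by the square root of the batch size, but their theorem treats $g$ as a function on $\mathbb R^d$. Accordingly, $g(x)$ here is the output on the batch consisting of $x$ alone. This covers every graph whose output on an example is independent of the rest of the batch.

The theorem would be false if the two samples were instead evaluated as separate batches with batch-dependent outputs. Take $L=1$, $W_1=(1,0)$, $F_1=(\frac12,0)$, $b_1=1$, and identity maps $\sigma_1,D_1$. Let $\mu$ be concentrated at $(1,0)$ with label 1, and let $\nu_n$ be uniform on $\{(1,0),(1,8)\}$. The outputs are $(1,\frac12)$ on the training batch and about $(33^{-1/2},\frac12)$ on the augmented batch. The singleton class $f\equiv(0,\frac12)$ has error 1, yet the bound is arbitrarily small for small $\gamma$ and large $n=m$.

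## 2 Analysis overview and sketch of proofs

### 2.1 Replacing the graph by a random network

All information about the architecture enters through one lemma. A *code* is a list of parameters specifying a network $\hat g$.

**Lemma 2.1.** *There is a distribution $P$ on codes, depending only on the architecture, with the following property. For all $(\vec b,\vec r,\vec s)\ge1$, $g\in\mathcal G(\vec\rho,\vec b,\vec r,\vec s)$, and real $N>0$, some distribution $Q$ satisfies*

$$
\mathrm{KL}(Q\|P)\le1+7N\Lambda,\qquad
\sup_x\ \mathbb E_{\hat g\sim Q}\|\hat g(x)-g(x)\|^2\le\frac{36R^2}{N}.
$$

Each weight matrix becomes an average of matrices with one nonzero row. The row index is sampled according to the row norms, and the row itself is a Gaussian shifted toward the true row. Each sample costs at most $\ln h+\frac12$ in relative entropy, and the construction never looks at the data.

The averaging is Maurey's method (Pisier, 1980). The propagation of errors through layers and the exponent $2/3$ come from Bartlett, Foster and Telgarsky (2017), as they do in HJTW. Shifted Gaussians are standard in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). Neyshabur, Bhojanapalli and Srebro (2018) apply them to entire weight matrices and incur a polynomial dependence on width, which sampling rows avoids here. Random descriptions that are accurate at each input are the subject of Daniely and Granot (2019); see Shamir (2026) for a related compression argument that uses Dudley's integral.

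### 2.2 Comparing the two samples

The second ingredient is a standard PAC-Bayesian inequality, essentially that of Catoni (2007).

**Lemma 2.2.** *Fix $\eta>-1$, a distribution $P$ on codes $c$, and $[0,1]$-valued functions $H_c$. With probability at least $1-\delta$ over iid $\omega_1,\dots,\omega_n$, every $Q$ satisfies*

$$
\frac{\ln(1+\eta)}n\sum_iH_Q(\omega_i)\le\eta\,\mathbb EH_Q(\omega)+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}n,
\qquad\text{where } H_Q:=\mathbb E_{c\sim Q}H_c .
$$

To prove Theorem 1.1, give each $z_i$ a fictitious label and the importance weight $d\mu_{\mathcal X}/d\nu_n$. The test loss of $f$ is close to its weighted loss on these points. That exceeds the weighted loss of $g$ by at most $B\Phi_{\gamma,m}/2$.

Now replace $g$ by $\hat g$, move to the training sample using Lemma 2.2 with $\eta=\pm\frac12$, and return to $g$. Apart from confidence terms, the cost is a factor of 2 and an additive term of order

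$$
\frac{R^2}{\gamma^2N}+N\Lambda\Big(\frac1n+\frac Bm\Big).
$$

Choosing $N$ finishes the proof. Since Lemma 2.2 holds for all $Q$ at once, both $g$ and $N$ may depend on the data. The same lemma, applied to a single function, also yields Lemma 1.2.

Passing to a random surrogate and back goes back to Schapire, Freund, Bartlett and Lee (1998). Balancing squared error against description length is familiar from regression (Barron, 1994; Barron and Klusowski, 2018). Other bounds that certify a predictor through a surrogate appear in Suzuki, Abe and Nishimura (2020) and Bazinet, Zantedeschi and Germain (2026). The latter allow PAC-Bayesian surrogates and measure disagreement on fresh unlabeled data from $\mu_{\mathcal X}$.

## A Sampling tools

**Proof of Lemma 2.1.**

*The prior.* A layer's code is either empty, meaning $\hat W=0$, or consists of three positive integers $(M,\hat r,t)$ and $M$ pairs $(J_l,\xi_l)$. In the second case, the layer has weights and radius

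$$
\hat W:=\frac{\hat r}M\sum_{l=1}^M e_{J_l}\xi_l^\top,\qquad \hat b:=\frac tM .
$$

Under $P$, the layers are independent, and each is nonempty with probability $1/(L+1)$. In a nonempty code, each of the three integers independently equals $j$ with probability $1/(j(j+1))$. The pairs are then iid, with $J_l$ a uniform row index and $\xi_l\sim\mathcal N(0,I)$ independent of it.

*The posterior.* Give layer $i$ the budget $u_i:=N(a_i/R)^{2/3}$, so that $\sum_iu_i=N$. Layers are independent under $Q$, so consider one and drop its index. Set $M:=\lfloor u\rfloor$, and use the empty code if $M=0$. Otherwise set $\hat r:=\lceil r\rceil\le2r$ and $t:=\lfloor Mb\rfloor$.

The row norms of $W$ sum to at most $\hat r$. We can therefore write $W=\hat r\sum_jq_je_jv_j^\top$, with $q$ a probability vector and all $\|v_j\|\le1$. Draw the $M$ pairs independently, with $J\sim q$ and $\xi\mid J\sim\mathcal N(v_J,I)$.

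*Relative entropy.* An empty layer costs $\ln(1+1/L)\le1/L$. In a nonempty layer, each pair costs at most $\ln h+\frac12$. Each of the three integers is at most $2Mrb$, so it costs at most $2\ln(3Mrb)\le2M\ln(3rb)$. The layer thus costs at most

$$
\ln(L+1)+M\big(\ln h+\tfrac12\big)+6M\ln(3rb)\le7M\Lambda .
$$

Summing over layers gives $\mathrm{KL}(Q\|P)\le1+7N\Lambda$.

*Accuracy.* Suppose $M\ge1$. Then $\hat W$ averages $M$ iid matrices of mean $W$, and $\mathbb E\|\xi^\top U\|^2\le2\|U\|^2$ for each fixed matrix $U$. Also $0\le b-\hat b\le1/M$ and $\|W\|\le r$. Hence, for each fixed $A$,

$$
\big(\mathbb E\|\hat W\Pi_{\hat b}(A)-W\Pi_b(A)\|^2\big)^{1/2}
\le\hat rb\sqrt{\frac2M}+\frac rM\le\frac{4rb}{\sqrt M}\le\frac{6rb}{\sqrt u}.
$$

The final bound also holds when $M=0$, since then the error is at most $rb$ and $u<1$.

Fix $x$, let $\hat X_i$ and $\hat T_i$ denote the activations and layer maps of $\hat g$, and put $E_i:=(\mathbb E\|\hat X_i-X_i\|^2)^{1/2}$. Insert $T_i(\hat X_{i-1})$ between $\hat T_i(\hat X_{i-1})$ and $T_i(X_{i-1})$. Since $\hat X_{i-1}$ is independent of the $i$th code,

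$$
E_i\le\rho_i\Big(s_iE_{i-1}+\frac{6r_ib_i}{\sqrt{u_i}}\Big),\qquad E_0=0 .
$$

Therefore $E_L\le\sum_i6a_i/\sqrt{u_i}=6R/\sqrt N$. ∎

**Proof of Lemma 2.2.** By convexity, $(1+\eta)^t\le1+\eta t$ on $[0,1]$, so $\mathbb E(1+\eta)^{H_c}\le e^{\eta\mathbb EH_c}$. Thus
$$S(c):=\ln(1+\eta)\sum_iH_c(\omega_i)-n\eta\,\mathbb EH_c$$
satisfies $\mathbb Ee^{S(c)}\le1$. By Markov's inequality, $\mathbb E_Pe^S\le1/\delta$ with probability at least $1-\delta$. The claim follows because Jensen's inequality gives, for every $Q$,

$$
\mathbb E_QS\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^S. \tag{1}
$$

∎

## B Proofs for Section 1.1

We use two textbook facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26). The first is scalar contraction: composing with a 1-Lipschitz map $\mathbb R\to\mathbb R$, which may vary from point to point, does not increase $\operatorname{Rad}$. The second is that, with probability at least $1-\delta$ over $n$ iid points, every member of a $[0,1]$-valued class $\mathcal H$ satisfies

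$$
\mathbb EH\le\frac1n\sum_iH(\omega_i)+2\operatorname{Rad}(\mathcal H)+2\sqrt{\frac{\ln(1/\delta)}{2n}} . \tag{2}
$$

To check this constant, apply McDiarmid's inequality to the largest deviation minus $2\operatorname{Rad}(\mathcal H)$. Its mean is nonpositive by symmetrization. Its differences are at most $2/n$, because deleting a point lowers the unnormalized Rademacher average by an amount in $[0,\frac12]$.

**Lemma B.1.** *For all predictors $f,g$ and all $(x,y)$:*

1. *$\mathbf 1[\arg\max_{y'}f(x)_{y'}\neq y]\le2\ell_f(x,y)$, and $\ell_f(x,y)-\ell_g(x,y)\le\frac12\|\phi_\gamma(f(x))-\phi_\gamma(g(x))\|_1$.*
2. *$\ell_f(x,y)\le1.07\,\ell_g(x,y)+900\|f(x)-g(x)\|^2/\gamma^2$.*
3. *For any labeling of $(z_i)_{i=1}^m$, $\operatorname{Rad}(\{\ell_f:f\in\mathcal F\})\le(k+1)\operatorname{Rad}_m(\mathcal F)/\gamma$.*

**Proof.** On a mistake, the correct label has softmax mass at most $\frac12$. Two probability vectors differ in any one coordinate by at most half their $\ell_1$ distance. This proves part 1.

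For part 2, if $\|f(x)-g(x)\|>\gamma/30$, the right side exceeds 1. Otherwise, the numerator and denominator of $\sum_{j\ne y}e^{v_j/\gamma}/\sum_je^{v_j/\gamma}$ each change by a factor of at most $e^{1/30}$ between $v=g(x)$ and $v=f(x)$, and $e^{1/15}<1.07$.

Part 3 adapts the usual treatment of maxima (Koltchinskii and Panchenko, 2002). Since
$$\ln(e^a+e^b)=\tfrac{a+b}2+\ln\big(2\cosh\tfrac{a-b}2\big)$$
and $\ln\cosh$ is 1-Lipschitz, combining two classes by this operation at most adds their complexities. By induction, the functions $\ln\sum_je^{f(z)_j/\gamma}-f(z)_y/\gamma$ have complexity at most $(k+1)\operatorname{Rad}_m(\mathcal F)/\gamma$. They are nonnegative, and composing them with the 1-Lipschitz map $t\mapsto1-e^{-|t|}$ gives $\ell_f$. ∎

**Proof of Theorem 1.1.** Let $w:=d\mu_{\mathcal X}/d\nu_n$, and independently draw labels $y_i'\sim\mu(\cdot\mid z_i)$. These labels do not occur in the conclusion, so they do not affect its probability. Write

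$$
\mathsf X[H]:=\frac1n\sum_{i=1}^nH(x_i,y_i),\qquad
\mathsf Z[H]:=\frac1m\sum_{i=1}^mw(z_i)H(z_i,y_i').
$$

Given the training sample, $\mathsf Z[H]$ is an iid average with mean $\mathbb E_\mu H$, and $wH/B\in[0,1]$ whenever $H\in[0,1]$.

Take $P$ from Lemma 2.1, and put $\ell_Q:=\mathbb E_{\hat g\sim Q}\ell_{\hat g}$ and $K_Q:=\mathrm{KL}(Q\|P)+\ln(3/\delta)$. With probability at least $1-2\delta$, the following hold for all $f$ and $Q$:

$$
\mathbb E_\mu\ell_f\le\mathsf Z[\ell_f]+2(k+1)B\operatorname{Rad}_m(\mathcal F)/\gamma+2\Delta, \tag{3}
$$
$$
\tfrac12\mathbb E_\mu\ell_Q\le(\ln2)\,\mathsf X[\ell_Q]+K_Q/n, \tag{4}
$$
$$
(\ln\tfrac32)\,\mathsf Z[\ell_Q]\le\tfrac12\mathbb E_\mu\ell_Q+BK_Q/m, \tag{5}
$$
$$
(\ln\tfrac32)\,\mathsf Z[1]\le\tfrac12+B\ln(3/\delta)/m. \tag{6}
$$

Indeed, (3) is (2) for the class $\{w\ell_f/B\}$, combined with contraction and Lemma B.1(3). The other three are Lemma 2.2 with failure probability $\delta/3$ each. Use $\ell_{\hat g}$ with $\eta=-\frac12$ for (4), $w\ell_{\hat g}/B$ with $\eta=\frac12$ for (5), and the single function $w/B$ with $\eta=\frac12$ for (6). All but (4) are applied conditionally on the training sample.

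The rest is deterministic. The theorem is trivial unless $\delta<\frac12$ and $\Delta<\frac1{10}$. In that case, $\tau:=1/n+B/m$ satisfies

$$
\tau\ln(3e/\delta)\le5\tau\ln(1/\delta)\le10\Delta^2\le\Delta .
$$

In particular, (6) gives $\mathsf Z[1]\le2$. Given $g$ and $N>0$, take $Q$ from Lemma 2.1. Adding (4) and (5) cancels the population loss and gives

$$
\mathsf Z[\ell_Q]\le1.71\,\mathsf X[\ell_Q]+2.5\,(7N\Lambda\tau+\Delta).
$$

Put $\kappa:=(180R/\gamma)^2/N$. Lemmas 2.1 and B.1(2) give the pointwise inequalities $\ell_g\le1.07\,\ell_Q+\kappa$ and $\ell_Q\le1.07\,\ell_g+\kappa$. Since $1.07^2\cdot1.71<2$,

$$
\mathsf Z[\ell_g]\le1.07\,\mathsf Z[\ell_Q]+2\kappa\le2\,\mathsf X[\ell_g]+3\Delta+4\kappa+21N\Lambda\tau . \tag{7}
$$

Choose $N:=R/(\gamma\sqrt{\Lambda\tau})$, which makes the last two terms $O(R\sqrt{\Lambda\tau}/\gamma)$.

By Lemma B.1(1), the error probability of $f$ is at most $2\mathbb E_\mu\ell_f$, and $\mathsf Z[\ell_f]\le\mathsf Z[\ell_g]+B\Phi_{\gamma,m}(f,g)/2$. Substituting the latter inequality and (7) into (3), then doubling, proves the theorem. ∎

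## C Proofs for Section 1.2

**Proof of Lemma 1.2.** We may assume $n\ge2$. Let $G$ be the density of $\mathcal N(0,\sigma^2I)$, and put $p_n(x):=\frac1n\sum_iG(x-x_i)$ and $\varepsilon:=\sigma^\alpha\sqrt{\ln n}$. Hölder continuity gives $\mathbb Ep_n(x)\ge p(x)-O(\sigma^\alpha)$.

Take a $\sigma^{d+2}$-net of the cube with $O(n^{d+2})$ points. At each net point $x$, apply Lemma 2.2 with $\eta=-\frac12$ to the single function $\sigma^dG(x-\cdot)\in[0,1]$. Since $n\sigma^d=\sigma^{-2\alpha}$, with probability at least $1-1/n$ all net points satisfy

$$
p(x)\le(2\ln2)\,p_n(x)+O\Big(\sigma^\alpha+\frac{\ln n}{n\sigma^d}\Big)\le2p_n(x)+O(\varepsilon+\varepsilon^2).
$$

This extends to the whole cube, because $p$ is Hölder and $p_n$ is $\sigma^{-d-1}$-Lipschitz. On the cube, $\nu_n$ has density $(1+p_n)/2$, and elsewhere $p=0$. Hence $B\le4+O(\varepsilon+\varepsilon^2)$, which suffices when $\varepsilon\le1$. When $\varepsilon>1$, use $B\le2\sup p\le2(1+C_\alpha d^{\alpha/2})$. ∎

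This completes the proof of the theorem of HJTW.

## D Sharpening the constants

This supplement telescopes Lemma 2.1 over several values of $N$, in the spirit of Audibert and Bousquet (2007). Put $\beta:=1/\sqrt n+B/\sqrt m$.

**Proposition D.1.** *Theorem 1.1 remains true with $2/n$ in place of $4/n$ and $6\Delta$ in place of $10\Delta$, if its last term is replaced by $C\beta R\sqrt\Lambda\,\ln(2nm)/\gamma$.*

**Proof.** Let $\mathcal G_t$ consist of the graphs admitting parameters $(\vec b,\vec r,\vec s)\ge1$ with $R\sqrt\Lambda/\gamma\le t$. We first show that, on any $n$ labeled points,

$$
\operatorname{Rad}(\{\ell_g:g\in\mathcal G_t\})=O\big(t\ln(2n)/\sqrt n\big). \tag{8}
$$

For $0\le j\le J:=\lceil\log_2n\rceil$, draw independent $\hat g_j$ from Lemma 2.1 with $N=2^j/(7\Lambda)$. All layers of $\hat g_0$ are empty, so $\hat g_0$ does not depend on $g$. The loss is $(2/\gamma)$-Lipschitz in the outputs, so $\mathbb E(\ell_{\hat g_j}-\ell_g)^2=O(t^22^{-j})$ pointwise.

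Let $V_j\in\mathbb R^n$ list the values of $\ell_{\hat g_j}-\ell_{\hat g_{j-1}}$. Then $\mathbb E\|V_j\|^2=O(nt^22^{-j})$, and the pair of codes has relative entropy at most $2^{j+2}$ with respect to $P\otimes P$. By (1), for $\lambda>0$,

$$
\lambda\langle\epsilon,\mathbb EV_j\rangle\le\tfrac{\lambda^2}2\mathbb E\|V_j\|^2+2^{j+2}
+\ln\mathbb E_{P\otimes P}\,e^{\lambda\langle\epsilon,V_j\rangle-\lambda^2\|V_j\|^2/2}.
$$

The last term does not depend on $g$. Its mean over $\epsilon$ is nonpositive, by Jensen's inequality and $\cosh a\le e^{a^2/2}$. Taking $\lambda=2^j/(t\sqrt n)$ gives $\mathbb E_\epsilon\sup_g\langle\epsilon,\mathbb EV_j\rangle=O(t\sqrt n)$. Summing over $1\le j\le J$ and using $|\ell_g-\mathbb E\ell_{\hat g_J}|=O(t/\sqrt n)$ proves (8).

Now assume $\delta<\frac12$, and let $t_0:=c/\ln(2nm)$ for a small universal $c\in(0,1]$. For each integer $i\ge1$, apply (2) twice with failure probability $2^{-i}\delta$:

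- to $\{\ell_g:g\in\mathcal G_{it_0}\}$ on the training sample;
- to $\{(\ell_f-\ell_g)_+:f\in\mathcal F,\ g\in\mathcal G_{it_0}\}$ on the labeled augmented sample, without weights.

In the second class, empirical means are at most $\Phi_{\gamma,m}/2$, and contraction bounds the complexity by the sum of those in Lemma B.1(3) and (8). Use $\ell_f\le\ell_g+(\ell_f-\ell_g)_+$, $w\le B$, and $\sqrt{\ln(2^i/\delta)}\le\sqrt{2\ln(1/\delta)}+i-1$. With probability at least $1-2\delta$, for all $i$, $f$ and $g\in\mathcal G_{it_0}$,

$$
2\mathbb E_\mu\ell_f\le B\Phi_{\gamma,m}(f,g)+2\mathsf X[\ell_g]+\frac{4(k+1)B}\gamma\operatorname{Rad}_m(\mathcal F)+4\sqrt2\,\Delta+O(c+i-1)\,\beta .
$$

Since $\beta\le2\Delta$ and $4\sqrt2<6$, a small enough $c$ gives $4\sqrt2\,\Delta+O(c)\beta\le6\Delta$. Taking $i=\lceil R\sqrt\Lambda/(\gamma t_0)\rceil$ finishes the proof. ∎
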